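# Closest Approach of the Wishart Process to the Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

For rectangularity $r=1$, the support of the three-parametric Marcenko–Pastur density reaches the origin at a critical time $t_{\rm c}$, although the particles of the underlying Wishart process never do. We determine how close they come, and when. We treat the $N$-particle $\beta$-Wishart process with any fixed $\beta>0$ and fixed index $\nu\ge0$. The initial configurations lie in a compact subset of $(0,\infty)$ and have convergent empirical measures. As $N\to\infty$, the deepest dips of the smallest particle are described by a Poisson process. Its rate at time $t$ is an explicit multiple of $\Sigma(t)^{2\nu+2}$, where $\Sigma$ is the chiral condensate of the hydrodynamic limit. For $\nu>0$, the minimum over all times is of order $N^{-2-1/\nu}$, has a Weibull limit law, and is asymptotically independent of the time $T$ at which it occurs. If all particles start from one point, then $t_{\rm c}/T$ is asymptotically ${\rm Beta}(\nu,\nu+2)$ for every $\beta$. For $\nu=0$, the minimum up to a time $t>t_{\rm c}$ is exponentially small in $N$, and we find the law of the exponent.

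## 1 Introduction and Main Results

### 1.1 The Wishart process and its critical time

Fix $\beta>0$ and $\nu\ge0$, and put
$$
\theta:=\beta/2,\qquad n:=\theta N .
$$
The *$\beta$-Wishart process* $\mathbf X(t)=(X_1(t)\le\dots\le X_N(t))$ solves
$$
dX_j=\sqrt{\frac{2X_j}{n}}\,dB_j+\frac1n\Big\{\nu+1+\beta\sum_{k\ne j}\frac{X_j}{X_j-X_k}\Big\}dt,\qquad X_j(0)=x^N_j\ge0, \tag{1.1}
$$
where the $B_j$ are independent standard Brownian motions. The vector $(\sqrt{2nX_j})_j$ is the radial Dunkl process of type $B_N$ with multiplicities $(\nu+\frac12,\theta)$. Hence (1.1) has a unique strong solution for every $\beta>0$ [CL97, Dem07]. Since $\nu\ge0$, almost surely $X_1(t)>0$ for all $t>0$.

For $\beta=1$ and $2$, the $X_j(t)$ are the squared singular values of $A+N^{-1/2}G(t)$. Here $A$ is a fixed $M\times N$ matrix, the entries of $G$ are independent real or complex Brownian motions with $\mathbf E|G_{jk}(t)|^2=t$, and $\nu+1=\theta(M-N+1)$. Keeping $\nu$ fixed means that the rectangularity $r=\lim N/M$ equals $1$.

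We use two conditions on the deterministic initial data.

**(A)** The measures $N^{-1}\sum_j\delta_{x_j^N}$ converge weakly to a probability measure $\xi$, and $x^N_j\le a_+$ for a constant $a_+$.

**(B)** $x^N_j\ge a_-$ for a constant $a_->0$.

For $t>0$ define
$$
w(t):=\inf\Big\{w>0:\int\frac{\xi(dx)}{x+w}\le\frac1t\Big\},\qquad \Sigma(t)=\Sigma_\xi(t):=\frac{\sqrt{w(t)}}{t}. \tag{1.2}
$$
In the hydrodynamic limit, $\Sigma(t)/\pi$ is the probability density at the origin of the signed singular values $\pm\sqrt{X_j(t)}$ (see the proof of Lemma 2.4). Following Banks and Casher [BC80], we call $\Sigma$ the *chiral condensate*. It is positive exactly when
$$
t>t_{\rm c}:=\Big(\int x^{-1}\xi(dx)\Big)^{-1}.
$$

For $\xi=\delta_a$ the hydrodynamic limit is the three-parametric Marcenko–Pastur (MP) density $\rho(x;1,t,a)$. It was introduced by Blaizot, Nowak, and Warchoł [BNW14] and computed by Endo and Katori [EK20]. In this case $t_{\rm c}=a$ and $\Sigma(t)=\sqrt{(t-a)_+}/t$. The quantity $\Sigma(t)/\pi$ is the amplitude $C_2(t,a)$ in [EK20, Proposition 1.3].

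### 1.2 The problem of closest approach

Endo and Katori showed that the space-time support of the three-parametric MP density with $a>0$ touches the line $x=0$ only when $r=1$. In that case it stays attached to the line for all $t\ge t_{\rm c}$. The finite system never touches this line. This contrast suggests the question studied here.

*How close to the origin does the smallest particle ever come, and at what time?*

Earlier work on the hard edge concerns a fixed time or a microscopic time window, where $X_1$ is of order $N^{-2}$. For $\beta=2$, Kuijlaars, Martínez-Finkelshtein, and Wielonsky obtained the Bessel kernel after the critical time [KMW09] and the critical kernel at that time [KMW11]. Tracy and Widom [TW07] described the lowest nonintersecting Brownian excursion near a fixed time. Relaxation at the hard edge of matrix models is treated in [ChL19, BCH24], and Ramírez and Rider [RR09] found the hard-edge limit of the centered ensemble for general $\beta$. For fixed $N$, collisions with the origin are studied in [Dem07, AHM25, LMS26]. Extremes in time have been analyzed at a soft edge [NR17, Rah26].

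These results do not decide the present question. A macroscopic time interval contains of order $N$ microscopic windows. Its minimum is therefore produced by events of probability of order $1/N$, which are lost in a weak limit at a fixed time. To the best of our knowledge, the results below are new even for $\beta=2$, apart from the elementary case in Remark 1.

### 1.3 Main results

Put
$$
c_{\beta,\nu}:=\frac{\Gamma(\theta)}{\Gamma(\nu+1)\Gamma(\nu+1+\theta)},\qquad
\lambda(t):=c_{\beta,\nu}\,\Sigma(t)^{2\nu+2},\qquad
\Lambda(s,t):=\int_s^t\lambda(t')\,dt' . \tag{1.3}
$$
Since $\Sigma(t)^2\le1/t$, we have $\Lambda(s,\infty)<\infty$ when $s>0$ and $\nu>0$. We measure the depth of the smallest particle by
$$
U_N(t):=\begin{cases}\big\{\nu\,n^{2\nu+1}X_1(t)^{\nu}\big\}^{-1},&\nu>0,\\[1mm] n^{-1}\log_+\big(1/X_1(t)\big),&\nu=0.\end{cases}
$$

**Theorem 1.1** *Fix $\beta>0$ and $\nu\ge0$, and assume* (A). *For $0<t_0<t_1<\dots<t_k<\infty$ and $u_1,\dots,u_k>0$,*
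$$
\lim_{N\to\infty}\mathbf P\Big(\sup_{t_{i-1}\le t\le t_i}U_N(t)\le u_i,\ i=1,\dots,k\Big)=\prod_{i=1}^k\exp\Big(-\frac{\Lambda(t_{i-1},t_i)}{u_i}\Big). \tag{1.4}
$$
*If* (B) *also holds, one may take $t_0=0$. If $\nu>0$, one may take $t_k=\infty$.*

The right side of (1.4) is the joint law of the highest points, over the given intervals, of a Poisson process with intensity $\lambda(t)\,dt\,du/u^2$. The theorem gives the following answer to our question.

**Proposition 1.2** *Fix $\beta>0$ and $\nu\ge0$, and assume* (A) *and* (B).

(i) *Let $\nu>0$, and let $T_N\in[0,\infty]$ be the first time at which $X_1$ attains its infimum over $[0,\infty)$. Then*
$$
\Big(n^{2+1/\nu}\inf_{t\ge0}X_1(t),\ T_N\Big)\longrightarrow(Z,T)\quad\text{in law}.
$$
*The variables $Z$ and $T$ are independent, and*
$$
\mathbf P(Z>y)=e^{-\nu\Lambda(0,\infty)y^\nu},\qquad \mathbf P(T\le t)=\frac{\Lambda(0,t)}{\Lambda(0,\infty)} .
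$$

(ii) *Let $\nu=0$. For $t>0$ and $u>0$,*
$$
\lim_{N\to\infty}\mathbf P\Big(\inf_{0\le s\le t}X_1(s)\ge e^{-Nu}\Big)=\exp\Big(-\frac1u\int_0^t\Sigma(s)^2ds\Big).
$$

(iii) *Let $\xi=\delta_a$. In case* (i),
$$
\mathbf P(Z>y)=\exp\Big\{-\frac{\Gamma(\theta)\Gamma(\nu+2)}{\Gamma(\nu+1+\theta)\Gamma(2\nu+2)}\Big(\frac ya\Big)^{\nu}\Big\},\qquad \frac{t_{\rm c}}T\sim{\rm Beta}(\nu,\nu+2).
$$
*In case* (ii), *$\int_0^t\Sigma^2ds=\log(t/a)-1+a/t$ for $t\ge a$.*

The law of $T$ does not depend on $\beta$. For $\xi=\delta_a$ its density is largest at $2t_{\rm c}$, whatever the value of $\nu>0$. For example, take a complex $(N+1)\times N$ matrix whose initial squared singular values all equal $a$. Then $N^3\inf_tX_1(t)$ is asymptotically exponential with mean $6a$, and $\mathbf P(T\le t)=(1-a/t)^3$ for $t\ge a$.

The rate $\lambda(t)$ comes from a fixed-time result, which is a microscopic Banks–Casher relation for every $\beta$ and a general external source. For the process started from $\mathbf x$, Lemma 2.1 shows that the density of $n^2X_1(t)$ behaves as $\lambda_N(t;\mathbf x)\,y^\nu$ when $y\searrow0$, with a constant $\lambda_N(t;\mathbf x)>0$.

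**Proposition 1.3** *Fix $\beta>0$, $\nu\ge0$, and $t>0$. If the empirical measures of $\mathbf x^N\in[0,\infty)^N$ converge weakly to a probability measure $\xi$, then*
$$
\lim_{N\to\infty}\lambda_N(t;\mathbf x^N)=c_{\beta,\nu}\,\Sigma_\xi(t)^{2\nu+2}.
$$

Here the limit $y\searrow0$ is taken before $N\to\infty$, and weak convergence is the only assumption on $\mathbf x^N$. We can therefore apply the proposition to the random configuration at an earlier time. This is the source of the independence in (1.4).

**Remark 1** The case $\beta=2$, $\nu=1/2$ provides a check on the constants. Here $\mathbf R=(\sqrt{X_j})_j$ is the Doob transform of a Brownian motion by $h(\mathbf R)=\prod_jR_j\prod_{j<k}(R_k^2-R_j^2)$. The probability that it stays above the level $\sqrt y$ forever is $h(\mathbf R(0)-\sqrt y\,\mathbf 1)/h(\mathbf R(0))$. When all $x_j\to a$, this becomes $(1-\sqrt{y/a})^{N(N+1)/2}$. Replacing $y$ by $y/N^4$ gives the limit $\exp(-\frac12\sqrt{y/a})$, in agreement with Proposition 1.2 (iii).

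**Remark 2** For $r<1$ the macroscopic version of the question can be answered from [EK20, Theorem 1.1]. There the left edge $x_{\rm L}(r,t,a)$ is the middle root of a cubic $S(x;r,t,a)$ which is negative inside the support. At $x_*:=a(1-r)^2$ this cubic factorizes:
$$
S(x_*;r,t,a)=(1-r)^2(t-2ra)^2\{(t-ra)^2+4(1-r)a^2\}\ge0 .
$$
Since $x_*$ is smaller than the mean $a+t$, we get $x_{\rm L}\ge x_*$. At $t=2ra$ we have $\partial_xS(x_*)=-4r(2-r)^3a^3<0$, so $x_*$ is then the middle root. Thus the edge attains its minimum $a(1-r)^2$ at time $2ra$. As $r\to1$, this time tends to the mode $2t_{\rm c}$ found above.

**Remark 3** Poisson "spikes" with intensity $dt\,du/u^2$ are known for one-dimensional diffusions in a strong-noise limit. They were found by Bauer, Bernard, and Tilloy, and a general limit theorem was proved in [BCCNP18]. The exponential martingale of Subsection 2.4 is of Azéma–Yor type [AY79]. In our problem $X_1$ is not a Markov process, and the main task is to average out the other $N-1$ particles.

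Section 2 contains the proofs. Subsections 2.1 and 2.2 establish Proposition 1.3, and Subsections 2.3 and 2.4 establish Theorem 1.1. Proposition 1.2 is deduced in Subsection 2.5. Section 3 lists some remaining problems.

## 2 Proofs of Theorem and Propositions

### 2.1 The density of the smallest particle near the origin

Let $N\ge2$ and $\mathbf Y(t):=n^2\mathbf X(t)$. We write $|\mathbf z|=\sum_jz_j$. All multiple integrals are over ordered positive coordinates.

Let $C_\kappa$ be the Jack polynomials with parameter $1/\theta$, normalized by $\sum_{|\kappa|=k}C_\kappa(\mathbf z)=|\mathbf z|^k$. Their monomial coefficients are nonnegative. Sums over $\kappa$ run over partitions with at most $N$ rows. Put $q:=\nu+1+\theta(N-1)$ and
$$
[b]_\kappa:=\prod_{(i,j)\in\kappa}\{b-\theta(i-1)+j-1\},\qquad
J(\mathbf z,\mathbf v):=\sum_\kappa\frac{C_\kappa(\mathbf z)C_\kappa(\mathbf v)}{[q]_\kappa\,|\kappa|!\,C_\kappa(1^N)},
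$$
$$
\omega_{N,\nu}(\mathbf y):=\prod_jy_j^\nu\prod_{j<k}(y_k-y_j)^\beta,\qquad
Z_{N,\nu}:=\prod_{j=1}^N\frac{\Gamma(j\theta)\,\Gamma(\nu+1+(j-1)\theta)}{\Gamma(\theta)} .
$$
We use the following known facts.

**(F1)** (Transition density [BF97, Rös98].) If $\mathbf X(0)=\mathbf x$ and $\mathbf z:=n\mathbf x/t$, then $\mathbf Y(t)$ has density $k_t(\mathbf x,\mathbf y)\,\omega_{N,\nu}(\mathbf y)$, where
$$
k_t(\mathbf x,\mathbf y)=\frac{(nt)^{-Nq}}{Z_{N,\nu}}\,e^{-|\mathbf z|-|\mathbf y|/(nt)}\,J\Big(\mathbf z,\frac{\mathbf y}{nt}\Big).
$$

**(F2)** (Positivity of Dunkl's intertwining operator [Rös99].) We have $J(\mathbf z,\mathbf v)=\int\exp(2\sum_j\eta_j\sqrt{v_j})\,\mu_{\mathbf z}(d\eta)$ for a probability measure $\mu_{\mathbf z}$ supported in $\{\max_j\eta_j^2\le\max_jz_j\}$.

**(F3)** (Macdonald–Kadell integral and evaluation formula [BF97], [For10, Chapter 12].)
$$
\int e^{-|\mathbf y|}C_\kappa(\mathbf y)\,\omega_{N,\nu}(\mathbf y)\,d\mathbf y=Z_{N,\nu}[q]_\kappa C_\kappa(1^N),\qquad
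\frac{C_\kappa(1^{N-1})}{C_\kappa(1^N)}=\frac{[n-\theta]_\kappa}{[n]_\kappa}.
$$

**(F4)** (Kummer's relation and the binomial theorem [For10, Chapter 13].) Let $\mathsf E$ denote expectation for the probability measure $\mathsf P(\kappa):=e^{-|\mathbf z|}C_\kappa(\mathbf z)/|\kappa|!$. For $b>\theta(N-1)$ and real $g$,
$$
\mathsf E\,\frac{[b-g]_\kappa}{[b]_\kappa}=\sum_\kappa\frac{[g]_\kappa}{[b]_\kappa}\frac{C_\kappa(-\mathbf z)}{|\kappa|!},\qquad
\sum_\kappa[g]_\kappa\frac{C_\kappa(-\mathbf z)}{|\kappa|!}=\prod_j(1+z_j)^{-g}.
$$
The second identity is an identity of power series.

Write $\mathbf y=(y,\mathbf y')$ with $\mathbf y'=(y_2,\dots,y_N)$. Define the number $\lambda_N(t;\mathbf x)$ and the probability measure $\mathbf Q=\mathbf Q_{t,\mathbf x}$ by
$$
\lambda_N(t;\mathbf x)\,\mathbf Q(d\mathbf y')=k_t(\mathbf x,(0,\mathbf y'))\,\omega_{N-1,\nu+\beta}(\mathbf y')\,d\mathbf y' . \tag{2.1}
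$$
Put $\Pi(y):=\prod_{j\ge2}(1-y/y_j)_+^\beta$. To a box $\square=(i,j)$ of $\kappa$ we attach the number
$$
d=d(\square):=\theta(N-i)+j-1\ge0 .
$$

**Lemma 2.1** *Let $t>0$, and let $\mathbf x$ be any initial configuration.*

(i) *We have*
$$
\lambda_N(t;\mathbf x)=\frac{c_{\beta,\nu}}{t^{\nu+1}}\frac{\Gamma(n+\nu+1)}{n^{\nu+1}\Gamma(n)}\,\mathsf E\,W,\qquad
W:=\prod_{\square\in\kappa}\Big\{1-\frac{\theta(\nu+1)}{(d+\theta)(d+\nu+1)}\Big\}\in[0,1]. \tag{2.2}
$$
*In particular $\lambda_N(t;\mathbf x)\le Ct^{-\nu-1}$, with $C=C(\beta,\nu)$.*

(ii) *The law of $\mathbf Y(t)$ is $\lambda_N(t;\mathbf x)\,y^\nu\,\varrho(y,\mathbf y')\,\Pi(y)\,dy\,\mathbf Q(d\mathbf y')$, where*
$$
e^{-y/(nt)}\le\varrho(y,\mathbf y')\le e^{2\sqrt{x_Ny}/t}.
$$
*Hence the density of $Y_1(t)$ is asymptotic to $\lambda_N(t;\mathbf x)y^\nu$ as $y\searrow0$.*

(iii) *For $\varepsilon>0$ we have $\int(1-\Pi(\varepsilon))\,d\mathbf Q\le C\varepsilon/t$, with $C=C(\beta,\nu)$.*

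*Proof* (i) Integrate (2.1) term by term, using (F3) with $(N,\nu)$ replaced by $(N-1,\nu+\beta)$. This replacement changes $q$ to $q+\theta$, so
$$
\lambda_N=(nt)^{-\nu-1}\frac{Z_{N-1,\nu+\beta}}{Z_{N,\nu}}\ \mathsf E\,\frac{[q+\theta]_\kappa[n-\theta]_\kappa}{[q]_\kappa[n]_\kappa}.
$$
The ratio of the $Z$'s equals $c_{\beta,\nu}\Gamma(n+\nu+1)/\Gamma(n)$. Each box contributes the factor $d(d+\theta+\nu+1)/\{(d+\theta)(d+\nu+1)\}$, which is the factor in (2.2).

(ii) Take $\varrho=k_t(\mathbf x,(y,\mathbf y'))/k_t(\mathbf x,(0,\mathbf y'))$. The lower bound holds because $J$ is nondecreasing in each variable. The upper bound follows from (F2).

(iii) Shift all coordinates of $\mathbf y'$ by $\delta>0$ in (2.1). The Vandermonde factor is unchanged and $J$ does not decrease. Hence
$$
1\ge\mathbf Q(y_2>\delta)\ge e^{-\delta/(\theta t)}\int\prod_{j\ge2}(1+\delta/y_j)^{\nu+\beta}\,d\mathbf Q .
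$$
Take logarithms, apply Jensen's inequality, divide by $\delta$, and let $\delta\searrow0$. We obtain $\int\sum_{j\ge2}y_j^{-1}d\mathbf Q\le\{\theta(\nu+\beta)t\}^{-1}$. It remains to note that $1-\Pi(\varepsilon)\le\max(1,\beta)\,\varepsilon\sum_{j\ge2}y_j^{-1}$. ∎

### 2.2 Proof of Proposition 1.3

By (2.2), it suffices to show that
$$
W\to\big(w(t)/t\big)^{\nu+1}\quad\text{in }\mathsf P\text{-probability}. \tag{2.3}
$$
Limit shapes are known for Jack-deformed random partitions (see, for instance, [DŚ19]). A limit shape does not imply (2.3), because a single column of length $N$ already makes $W$ vanish. We shall instead determine
$$
L(u):=\sum_{\square\in\kappa}\frac1{u+d}
$$
up to an error of order one.

For $u>0$ put $p:=u+n$ and
$$
\phi(v):=v-u\log v-\theta\sum_j\log(v+z_j).
$$
This function is strictly convex on $(0,\infty)$. Its minimum point $v_u$ is determined by
$$
\frac u{v_u}+\theta\sum_j\frac1{v_u+z_j}=1 . \tag{2.4}
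$$
Thus $u\le v_u\le p$, and $v_u$ increases with $u$. The Cauchy–Schwarz inequality applied to (2.4) gives $\phi''(v_u)\ge1/p$.

Define $\Psi(u):=p-p\log p-\phi(v_u)$. Since $dv_u/du=1/(v_u\phi''(v_u))$, we have
$$
\Psi'(u)=\log\frac{v_u}p,\qquad|\Psi''(u)|\le\frac p{v_u^2}+\frac1p . \tag{2.5}
$$

**Lemma 2.2** *Let $u=u_N\ge2$ satisfy $v_{u-1}\ge\delta(u+n)$ for a fixed $\delta>0$. Then $\theta L(u)-\Psi(u)$ is tight as $N\to\infty$.*

*Proof* We first derive two exact formulas. Apply (F4) with $(g,b)=(-1,p-\theta)$. Only one-column partitions contribute to the right side. For the column of length $k\le N$, the number $1/[b]_\kappa=\prod_{i=1}^k(p-i\theta)^{-1}$ is the moment of order $-k$ of the gamma law with shape $p/\theta$ and scale $\theta$. Hence
$$
\mathsf E\prod_\square\Big(1+\frac1{u+d}\Big)=\frac1{\theta^{p/\theta}\,\Gamma(p/\theta)}\int_0^\infty e^{-\phi(v)/\theta}\,\frac{dv}v . \tag{2.6}
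$$
Next take $(g,b)=(\theta,p)$. Only one-row partitions contribute. For the row of length $k$ we have $1/[p]_\kappa=\frac{\Gamma(p)}{2\pi i}\int e^vv^{-p-k}dv$ along a vertical line. We sum over $k$ on a line $\Re v>\max_jz_j$ and then move the line. For $p>1$ this gives
$$
\mathsf E\prod_\square\Big(1+\frac\theta{u+d}\Big)^{-1}=\frac{\Gamma(p)}{2\pi}\int_{\mathbb R}e^{\phi(v_u+i\tau)}d\tau . \tag{2.7}
$$

We now estimate both integrals when $u\ge1$ and $v_u\ge\delta p$. Put $K:=v_u^2/p\ge\delta^2p$.

For (2.6), note that $\phi''(v)\ge p^{-1}\min(1,v_u^2/v^2)$. Therefore
$$
\phi(sv_u)-\phi(v_u)\ge\begin{cases}K(1-s)^2/2,&s\le1,\\ K(s-1-\log s),&s\ge1.\end{cases}
$$
Also $\phi(v)\ge\phi(1)-1-\log v$ for $v\le1$. After the factor $e^{-\phi(v_u)/\theta}$ is removed, the range $v\le v_u/2$ thus contributes $O(e^{-K/(8\theta)}\log p)$ to the integral. The remaining range contributes $O(K^{-1/2})$.

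For (2.7), concavity gives $\log(1+\tau^2\alpha^2)\ge\alpha^2v_u^2\log(1+\tau^2/v_u^2)$ for $0<\alpha\le1/v_u$. We use this with $\alpha=1/v_u$ and $\alpha=1/(v_u+z_j)$. Together with $\phi''(v_u)\ge1/p$, it yields
$$
\big|e^{\phi(v_u+i\tau)-\phi(v_u)}\big|\le(1+\tau^2/v_u^2)^{-K/2}.
$$
The integral of the right side is $O(\sqrt p)$.

By Stirling's formula, (2.6) is therefore at most $Ce^{\Psi(u)/\theta}$ and (2.7) is at most $Ce^{-\Psi(u)}$, with $C=C(\theta,\delta)$ and $N$ large. We use the first bound at $u-1$ and the second at $u$, together with
$$
\log\Big(1+\frac1{u-1+d}\Big)\ge\frac1{u+d},\qquad\log\Big(1+\frac\theta{u+d}\Big)\le\frac\theta{u+d}.
$$
By (2.5), $\Psi(u-1)\le\Psi(u)+\log(1/\delta)$. Hence $\mathsf Ee^{L(u)-\Psi(u)/\theta}$ and $\mathsf Ee^{\Psi(u)-\theta L(u)}$ are both bounded. Markov's inequality completes the proof. ∎

Put $w_0:=w(t)/t$, and let $\xi_N$ be the empirical measure of $\mathbf x^N$. With $v_u=ns$, equation (2.4) reads
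$$
\frac u{ns}+\int\frac{t\,\xi_N(dx)}{x+ts}=1 .
$$
The left side is strictly decreasing in $s$. Weak convergence and (1.2) therefore give
$$
\liminf_{N\to\infty}\frac{v_1}n\ge w_0,\qquad\lim_{\eta\searrow0}\limsup_{N\to\infty}\frac{v_{\eta n}}n\le w_0 . \tag{2.8}
$$

First assume $w_0=0$. Since $v_u\ge u$, Lemma 2.2 applies at $u=\eta n$ and $u=2\eta n$ for fixed $\eta>0$. For large $N$, using (2.5),
$$
-\frac{\log W}{\nu+1}\ge\sum_\square\frac\theta{(d+\eta n)(d+2\eta n)}=\theta\,\frac{L(\eta n)-L(2\eta n)}{\eta n}\ge\log\frac n{v_{2\eta n}}+o_{\mathsf P}(1).
$$
Letting $\eta\searrow0$ and using (2.8), we obtain (2.3).

Next assume $w_0>0$. Put $m:=\sqrt n$ and $D:=d+2$. By (2.8), $v_u/n\to w_0$ uniformly for $1\le u\le2+2m$. By (2.5), $\Psi'\to\log w_0$ and $\Psi''=O(1/n)$ on this range. Apply Lemma 2.2 at $u=2,\ 2+m,\ 2+2m$. The first and second differences of $L$ give
$$
\sum_\square\frac\theta{D(D+m)}\to-\log w_0\ \text{ in probability},\qquad
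H:=\sum_\square\frac{m^2}{D(D+m)(D+2m)}\ \text{ is tight}. \tag{2.9}
$$

Suppose that some box has $d\le n^{1/4}$. Then the first column contains a box with $d=\theta k$ for every integer $k$ such that $n^{1/4}\le\theta k\le m$. These boxes alone give $H\ge c\log n$ for a constant $c>0$. Hence, with probability tending to one, every box has $d>n^{1/4}$. On this event,
$$
0\le\sum_\square\Big\{\frac1{D^2}-\frac1{D(D+m)}\Big\}=\sum_\square\frac{m^2}{D(D+m)(D+2m)}\Big(\frac1m+\frac2D\Big)\le3n^{-1/4}H,
$$
and $\log W=-(1+o(1))\,\theta(\nu+1)\sum_\square D^{-2}$. Now (2.9) gives (2.3), and Proposition 1.3 is proved. ∎

### 2.3 Averaging near the origin

From now on we assume (A). Let $(\mathcal F_t)$ be the filtration of the process.

Fix $t_0>0$ and $0<\varepsilon\le1$. Constants $C$ may depend on $\beta,\nu,a_+,t_0$, but not on $N$, $\varepsilon$, or $t\ge t_0$. Define
$$
F(y):=\int_{y\wedge\varepsilon}^\varepsilon(v^{-\nu-1}-\varepsilon^{-\nu-1})\,dv,\qquad V(t):=\frac1nF(Y_1(t))\ge0 .
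$$
For a constant $C_\varepsilon$ depending on $\varepsilon$,
$$
\sup_{t>0}|V(t)-U_N(t)|\le(C_\varepsilon+2|\log n|)/n . \tag{2.10}
$$

The function $F$ is $C^1$ and piecewise $C^2$, and $yF''+(\nu+1)F'=(\nu+1)\varepsilon^{-\nu-1}\mathbf 1(y<\varepsilon)$. By (1.1),
$$
dY_1=\sqrt{2nY_1}\,dB_1+n\Big\{\nu+1-\beta\sum_{j\ge2}\frac{Y_1}{Y_j-Y_1}\Big\}dt .
$$
Itô's formula therefore gives, for $t\ge t_0$,
$$
V(t)=V(t_0)+\mathcal M(t)+\mathcal A(t),\qquad\mathcal A(t):=\int_{t_0}^t\{\chi(s)+\mathcal R(s)\}\,ds . \tag{2.11}
$$
Here $\mathcal M$ is a continuous local martingale, and
$$
\chi:=\frac{\nu+1}{\varepsilon^{\nu+1}}\mathbf 1(Y_1<\varepsilon),\qquad
0\le\mathcal R\le\mathbf 1(Y_1<\varepsilon)\,Y_1^{-\nu}\sum_{j\ge2}\frac\beta{Y_j-Y_1}.
$$

**Lemma 2.3** *For $t\ge t_0$, with $\lambda_N=\lambda_N(t;\mathbf x^N)$,*
$$
\mathbf E\chi(t)\le(1+C\sqrt\varepsilon)\lambda_N,\qquad\mathbf E\mathcal R(t)\le C\varepsilon\lambda_N,\qquad\mathbf EV(t)\le C\lambda_N/n .
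$$

*Proof* In Lemma 2.1 (ii) we have $\Pi\le1$, and $\varrho\le1+C\sqrt\varepsilon$ for $y\le\varepsilon$. This gives the first bound. It also gives the third, since $\int_0^\varepsilon y^\nu F(y)dy\le\varepsilon$.

For the second bound, observe that $\Pi(y)\sum_{j\ge2}\beta/(y_j-y)=-\Pi'(y)$ for $y<y_2$. Hence
$$
\mathbf E\mathcal R(t)\le C\lambda_N\int\!\!\int_0^{\varepsilon\wedge y_2}(-\Pi'(y))\,dy\,d\mathbf Q=C\lambda_N\int(1-\Pi(\varepsilon))\,d\mathbf Q,
$$
and Lemma 2.1 (iii) applies. ∎

**Lemma 2.4** *For $0<h<t$, $\lambda_N(h;\mathbf X(t-h))\to\lambda(t)$ in probability.*

*Proof* We recall the standard argument for the hydrodynamic limit (cf. [CDG01]), which works for every $\beta$. The drift of $m_k:=N^{-1}\sum_jX_j^k$ is
$$
k\sum_{i=0}^{k-1}m_im_{k-1-i}+\frac{k(k+\nu-\theta k)}n\,m_{k-1},
$$
and its quadratic variation has rate $2k^2m_{2k-1}/(nN)$. Since $m_im_{k-1-i}\le m_{k-1}$, induction on $k$ shows that $\mathbf Em_k$ is bounded uniformly in $N$ on bounded time intervals. The martingale parts therefore tend to zero. A second induction shows that the $m_k$ converge in probability, locally uniformly in time, to the solution of $\dot m_k=k\sum_im_im_{k-1-i}$.

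Let $\tilde\xi$ be the symmetric law whose image under $x\mapsto x^2$ is $\xi$, and let $\sigma_s$ be the semicircle law of variance $s$. The limiting system is the one satisfied by the even moments of the free convolution $\tilde\xi\boxplus\sigma_s$. Hence the empirical measure of $\mathbf X(s)$ converges in probability to the compactly supported law $\xi_s$ with $\tilde\xi_s=\tilde\xi\boxplus\sigma_s$.

By Biane [Bia97], for a symmetric law $\tilde\xi$ the measure $\tilde\xi\boxplus\sigma_s$ has a continuous density. Its value at $0$ is
$$
\frac1{\pi s}\inf\Big\{v>0:\int\frac{\tilde\xi(dx)}{x^2+v^2}\le\frac1s\Big\}=\frac{\Sigma_\xi(s)}\pi .
$$
Since $\tilde\xi_{t-h}\boxplus\sigma_h=\tilde\xi\boxplus\sigma_t$, it follows that $\Sigma_{\xi_{t-h}}(h)=\Sigma_\xi(t)$. Now apply Proposition 1.3 along subsequences on which the empirical measure of $\mathbf X(t-h)$ converges almost surely. ∎

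**Lemma 2.5** *For every finite $t^*>t_0$,*
$$
\lim_{\varepsilon\searrow0}\limsup_{N\to\infty}\ \mathbf E\sup_{t_0\le t\le t^*}|\mathcal A(t)-\Lambda(t_0,t)|=0 .
$$

*Proof* Fix $0<h<t_0\le t$, and put
$$
\bar\chi(t):=\mathbf E[\chi(t)\mid\mathcal F_{t-h}],\qquad
\mathcal E_t(\mathbf x):=\lambda_N(t;\mathbf x)\int(1-\Pi(\varepsilon))\,d\mathbf Q_{t,\mathbf x}.
$$
The Markov property and the lower bound in Lemma 2.1 (ii) give
$$
\bar\chi(t)\ge e^{-\varepsilon/(nh)}\lambda_N(h;\mathbf X(t-h))-\mathcal E_h(\mathbf X(t-h)). \tag{2.12}
$$

We need a bound on the last term which does not deteriorate as $h\searrow0$. The Chapman–Kolmogorov equation, continuity in $\mathbf y$, and Fatou's lemma give $\mathbf Ek_h(\mathbf X(t-h),\mathbf y)\le k_t(\mathbf x^N,\mathbf y)$ for all $\mathbf y$, including those with $y_1=0$. By (2.1) and Lemma 2.1,
$$
\mathbf E\,\mathcal E_h(\mathbf X(t-h))\le\mathcal E_t(\mathbf x^N)\le C\varepsilon ,
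$$
with $C$ independent of $h$.

Thus (2.12) and Lemma 2.4 imply $\limsup_N\mathbf E(\lambda(t)-\bar\chi(t))_+\le C\varepsilon$. On the other hand, Lemma 2.3 and Proposition 1.3 imply $\limsup_N\mathbf E\bar\chi(t)\le\lambda(t)+C\sqrt\varepsilon$. Since $|x|=x+2(-x)_+$, we obtain
$$
\limsup_{N\to\infty}\mathbf E|\bar\chi(t)-\lambda(t)|\le C\sqrt\varepsilon . \tag{2.13}
$$
The expectations in (2.13) are bounded uniformly in $N$ and $t\ge t_0$, so (2.13) can be integrated over $t$.

The variables $\chi(s)-\bar\chi(s)$ are bounded by $(\nu+1)\varepsilon^{-\nu-1}$. They are orthogonal at times more than $h$ apart. Hence, for $t\le t^*$,
$$
\mathbf E\Big(\int_{t_0}^t(\chi-\bar\chi)\,ds\Big)^2\le2ht^*(\nu+1)^2\varepsilon^{-2\nu-2}.
$$
We combine this with (2.13) and the bound on $\mathbf E\mathcal R$, and let $h\searrow0$ after $N\to\infty$. The result is
$$
\limsup_{N\to\infty}\mathbf E|\mathcal A(t)-\Lambda(t_0,t)|\le Ct^*\sqrt\varepsilon .
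$$
Both $\mathcal A$ and $\Lambda(t_0,\cdot)$ are nondecreasing, and the latter is continuous. Applying the last estimate on a fine finite grid proves the lemma. ∎

### 2.4 Proof of Theorem 1.1

*Bounded intervals away from zero.* Fix $t_0\le s<t<\infty$ and $u>0$. Put
$$
\tau:=\inf\{t'\ge s:V(t')\ge u\},\qquad f(t'):=e^{\Lambda(s,t')/u},\qquad\mathcal G:=(1-V/u)f .
$$
By (2.11),
$$
d\mathcal G=-\frac fu\Big\{d\mathcal M+(d\mathcal A-\lambda\,dt')+\frac Vu\lambda\,dt'\Big\}.
$$
On the event $\{V(s)<u\}$, the process $\mathcal G$ stopped at $\tau\wedge t$ is bounded, and its drift has integrable variation. Its local martingale part is therefore a martingale. Integrating the middle term by parts, we obtain
$$
\mathbf E\Big[\mathbf 1(V(s)<u)\,\big|\mathbf E[\mathcal G(\tau\wedge t)\mid\mathcal F_s]-\mathcal G(s)\big|\Big]
\le C'\Big\{\mathbf E\sup_{[t_0,t]}|\mathcal A-\Lambda(t_0,\cdot)|+\int_s^t\mathbf EV\,dt'\Big\},
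$$
where $C'$ does not depend on $N$ or $\varepsilon$.

On the same event,
$$
\mathcal G(s)=1-V(s)/u,\qquad\mathcal G(\tau\wedge t)=\mathbf 1(\tau>t)\,(1-V(t)/u)f(t).
$$
By Lemma 2.3, $\mathbf EV\le C/n$ on $[s,t]$. Lemma 2.5 now gives
$$
\lim_{\varepsilon\searrow0}\limsup_{N\to\infty}\mathbf E\Big|\mathbf P\Big(\sup_{[s,t]}V<u\,\Big|\,\mathcal F_s\Big)-e^{-\Lambda(s,t)/u}\Big|=0 .
$$
Apply this at levels slightly above and below $u$, and use (2.10). Since $U_N$ does not depend on $\varepsilon$, we conclude that
$$
\mathbf P\Big(\sup_{[s,t]}U_N\le u\,\Big|\,\mathcal F_s\Big)\to e^{-\Lambda(s,t)/u}\quad\text{in }L^1 .
$$
Conditioning successively at $t_{k-1},\dots,t_0$ proves (1.4).

*Large times.* Let $\nu>0$, and take $\varepsilon=1$. By (2.11), $V$ is a nonnegative local submartingale. Optional stopping with Fatou's lemma, followed by Lemmas 2.3 and 2.1 (i), gives for $t^*\ge t_0$
$$
u\,\mathbf P\Big(\sup_{t\ge t^*}V>u\Big)\le\mathbf EV(t^*)+\int_{t^*}^\infty\mathbf E[\chi+\mathcal R]\,dt\le\frac Cn+C(t^*)^{-\nu}.
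$$
By (2.10), the times after $t^*$ are thus negligible when $N\to\infty$ and then $t^*\to\infty$. This proves (1.4) with $t_k=\infty$.

*Small times.* Assume (B), and put $\mu:=N^{-1}\sum_jX_j^{-2}$, so that $X_1^{-1}\le\sqrt{N\mu}$. The drift of $\mu$ is
$$
\frac{4-2\nu}{nN}\sum_jX_j^{-3}+\frac2{N^2}\sum_{j\ne l}\frac{X_j+X_l}{X_j^2X_l^2}\le4\Big(\frac{\sqrt N}n+1\Big)\mu^{3/2}.
$$
Its quadratic variation has rate at most $8n^{-1}\sqrt N\,\mu^{5/2}$.

We have $\mu(0)\le a_-^{-2}$, and we stop the process when $\mu$ reaches $2a_-^{-2}$. Up to that time the drift is bounded above uniformly in $N$, and the martingale part tends to zero. Hence there is $t_*\in(0,a_-)$ such that, with probability tending to one, $X_1\ge a_-/\sqrt{2N}$ on $[0,t_*]$. It follows that $\sup_{[0,t_*]}U_N\to0$ in probability. Moreover $\Lambda(0,t_*)=0$, because $t_{\rm c}\ge a_-$. This proves (1.4) with $t_0=0$. ∎

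### 2.5 Proof of Proposition 1.2

(i) Fix $t>0$. Let $S_1$ and $S_2$ be the suprema of $U_N$ over $[0,t]$ and $[t,\infty)$, so that $\{T_N\le t\}=\{S_1\ge S_2\}$. By Theorem 1.1, $(S_1,S_2)$ converges in law to an independent pair with distribution functions $e^{-\Lambda(0,t)/u}$ and $e^{-\Lambda(t,\infty)/u}$. The second law has no atoms, so ties have probability zero in the limit. Therefore
$$
\mathbf P\Big(T_N\le t,\ \sup_{[0,\infty)}U_N<u\Big)\to\int_0^u\frac{\Lambda(0,t)}{v^2}\,e^{-\Lambda(0,\infty)/v}\,dv=\frac{\Lambda(0,t)}{\Lambda(0,\infty)}\,e^{-\Lambda(0,\infty)/u}.
$$
Setting $u=1/(\nu y^\nu)$ proves (i).

(ii) Apply (1.4) on $[0,t]$ at the level $u/\theta$, and use $c_{\beta,0}=1/\theta$.

(iii) Here $\Sigma(t)^2=(t-a)_+/t^2$. The substitution $v=a/t$ transforms $\Sigma(t)^{2\nu+2}dt$ into $a^{-\nu}v^{\nu-1}(1-v)^{\nu+1}dv$ on $(0,1)$. For $\nu>0$ this gives the Beta law, together with
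$$
\Lambda(0,\infty)=c_{\beta,\nu}\,a^{-\nu}\,\frac{\Gamma(\nu)\Gamma(\nu+2)}{\Gamma(2\nu+2)}.
$$
The formula for $\nu=0$ follows by direct integration. ∎

## 3 Concluding Remarks

The amplitude of the $x^{-1/2}$ singularity of the three-parametric MP density has a meaning for individual paths. Its power $2\nu+2$ is, up to an explicit constant, the rate at which the smallest particle nearly hits the origin. Although the support arrives at the origin at $t_{\rm c}$, this rate starts from zero there, as $(t-t_{\rm c})^{\nu+1}$, and is greatest at $2t_{\rm c}$.

Our proofs keep $\beta$ and $\nu$ fixed, and they give no rate of convergence. Two regimes remain untreated. The first is $\nu\to\infty$ with $N$, which should connect the Weibull law to the fluctuations around the value $a(1-r)^2$ of Remark 2. The second is the minimum up to a time inside the critical window around $t_{\rm c}$, where Theorem 1.1 gives only a degenerate limit.
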